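# Types and Queries in Binary Recommendation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary recommendation system is described by an $m\times n$ zero-one preference matrix that is assumed to be close to rank $k$. The usual justification is that users come in few types. We ask the converse question: how many types can such a matrix have?

For real ratings the answer is exponential in $k$. We show that for binary ratings, counting both user and product types, it is $k^{\Theta(\sqrt k)}$. Up to an arbitrarily small additive term, the resulting approximation has at most $\pi/(\pi-2)$ times the mean squared error of the best rank-$k$ approximation, and this constant is optimal. Consequently, after a preprocessing step whose cost is independent of $m$ and $n$, an unseen preference can be predicted classically in time $O(\sqrt k\log k)$. Up to the logarithm, this is the dependence on $k$ of the quantum algorithm of Kerenidis and Prakash. Without preprocessing, $k^{1+o(1)}$ classical queries suffice in every known binary latent variable model, whereas dequantizing the quantum algorithm on general matrices takes about $k^2$. Both of our query exponents are optimal.

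## 1 Introduction

In the model of Kerenidis and Prakash [KP17], a hidden matrix $T\in\{0,1\}^{m\times n}$ records which of $n$ products are good for each of $m$ users. The system sees each entry with a constant probability $p$, and $T$ is assumed to be close in Frobenius norm to its best rank-$k$ approximation $T_k$. For constant accuracy, their quantum algorithm serves a typical user in time $O(\sqrt k\,\mathrm{polylog}(mn))$.

**The low-rank assumption and types.** Kerenidis and Prakash motivate low rank by the premise that there are few types of users. In the other direction, covering a $k$-dimensional ball shows that a matrix of rank $k$ is close to one with $2^{O(k)}$ distinct rows. This is tight even for binary matrices, since $k$ kinds of products can be liked in $2^k$ patterns. But that example has few types of *products*. The natural question is therefore the following. For which $N$ is $T$ close to $A+B$, where $A$ has $N$ distinct rows and $B$ has $N$ distinct columns?

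**Binary ratings as a resource.** The quantum algorithm and its classical counterparts treat $T$ as a real matrix. They use its binary entries only to certify that a sample is a good recommendation. We show that having just two values strongly restricts a low-rank matrix, and that the restriction saves queries.

### 1.1 Our results

We write $\|A\|^2=\|A\|_F^2/mn$ and set
$$\Delta_k=\|T-T_k\|^2,\qquad c_*=\frac{\pi}{\pi-2}\approx2.75 .$$

**The number of types.** Our first result answers the question above.

**Theorem 1.1.** *For every $\delta>0$ there is a constant $C$ such that the following holds. For every $T\in\{0,1\}^{m\times n}$ and $k\ge1$, there are a matrix $A$ with at most $(2k)^{C\sqrt k}$ distinct rows and a matrix $B$ with at most $(2k)^{C\sqrt k}$ distinct columns such that*
$$\|T-A-B\|^2\le c_*\Delta_k+\delta .$$

For $\delta=10^{-3}$, some matrices need $k^{\sqrt k/100}$ types. If $c_*$ is replaced by any smaller constant and $\delta$ is small, some need $2^{\Omega(k)}$ types. So do some real matrices of rank exactly $k$.

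**Prediction after preprocessing.** A *predictor* receives a uniformly random pair $(i,j)$, reads entries of the subsampled matrix other than $(i,j)$, and outputs $t\in[0,1]$. Its *error* is $\mathbb E(t-T_{ij})^2$. Lemma 3.1 turns predictions into recommendations of unseen products.

**Theorem 1.2.** *Fix $p,\delta>0$. There is a constant $C$ such that, for $m,n\ge(2k)^{C\sqrt k}$, a classical predictor achieves error at most $c_*\Delta_k+\delta$ on every binary $T$. It uses $(2k)^{O(\sqrt k)}$ operations of preprocessing and $O(\sqrt k\log 2k)$ operations per prediction.*

The bound is optimal up to the logarithm: $\Omega(\sqrt k)$ entries of row $i$ and column $j$ must be read, even if the rest of the matrix is free. For real ratings, $\Omega(k)$ are needed.

**Prediction without preprocessing.** In a *latent variable model*, a known binary matrix $T$ describes a population. Each user in the input is a copy of a hidden, uniformly random row of $T$, and each product is a copy of a hidden, uniformly random column. These choices are independent. The population may be arbitrarily large.

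**Theorem 1.3.** *Fix $p,\delta,\gamma>0$. In every binary latent variable model, there is a nonadaptive classical predictor with error at most $c_*\Delta_k+\delta$ that reads $O(k^{1+\gamma})$ entries, provided the input has that many users and products. The implied constant depends only on $p,\delta,\gamma$.*

Some populations need $\Omega(k)$ queries, so the exponent is optimal. On these inputs, the classical query count is at most about the square of the $\sqrt k$ bound of [KP17].

**Scope.** Our term $\delta$ is additive, so the results give relative error when $T$ has constant density. In that case $\|T-T_k\|\le\epsilon\|T\|$ gives relative error $1.66\epsilon$, compared with $9\epsilon$ in [KP17]. We do not estimate the dependence on $\delta$. Theorem 1.3 bounds queries rather than running time, and its predictor depends on the population. We do not know whether $k^{1+o(1)}$ queries suffice for an unknown population.

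**Techniques.** Write $(T_k)_{ij}=\langle x_i,y_j\rangle$. We reveal $O(s\log k)$ nats about the user and $O((k/s)\log k)$ nats about the product. What to reveal is decided by the von Neumann entropy of coherent states that encode $x_i$ and $y_j$. The remaining interaction between the two vectors is then nearly Gaussian. A Gaussian cannot be close to two-valued, so this interaction must be paid for by $\Delta_k$. For Theorem 1.3 we run the argument at many scales $s$ at once, paying $\Delta_k$ only one time.

### 1.2 Comparisons with related work

Tang [T19] showed that the task of [KP17] takes classical time $\mathrm{poly}(k)\,\mathrm{polylog}(mn)$. For well-conditioned matrices and constant accuracy, Bakshi and Tang [BT24] reduced the dependence on $k$ to about $k^2$. Chakrabarti, Herman, Kim and Ozgul [CHKO26] proved that this quartic gap is tight for general real matrices, including for sampling a row of a low-rank truncation. Theorem 1.3 concerns binary inputs and the recommendation guarantee itself, so it does not contradict their bound.

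The estimator $T_{i'j}+T_{ij'}-T_{i'j'}$ used for Theorem 1.2 comes from Lee, Li, Shah and Song [LLSS16], and was developed by Dwivedi et al. [D+22]. Those analyses use neighbors that are close in latent space, which in general takes a population exponential in $k$.

Boolean matrices of *exact* rank $k$ have interactive protocols with $O(\sqrt k\log k)$ bits by Lovett [L16], and with $O(\sqrt k)$ bits by Sudakov and Tomon [ST23]. For approximate rank, the classical bound of Gál and Syed [GS21] is $O(k)$. Theorem 1.1 gives a two-round protocol with $O(\sqrt k\log k)$ bits on uniform inputs, assuming only Frobenius approximation. The exponent $\sqrt k$ also appears in the reweighting theorem of Barak, Kothari and Steurer [BKS17]. For integer matrices of exact rank it is suggested by the reverse Minkowski theorem [RS17], which we do not use.

Decomposing a measure at small entropy cost goes back to the pinning lemma [M08, RT12] and to Eldan [E20]. Lemma 3.2 is a pinning argument. The variational problem in Theorem 4.1 is a quantum form of the information bottleneck [TPB99]. Jiang, Lee and Vempala [JLV20] related Poincaré inequalities to the Gaussianity of inner products of log-concave vectors. Our vectors are discrete, and we use a different inequality.

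Section 2 contains preliminaries and Section 3 describes the model. Section 4 develops the probabilistic tools, Section 5 proves the structure theorem, and Section 6 gives the algorithms. The lower bounds are in the Appendix.

## 2 Preliminaries

### 2.1 Linear algebra and moments

For a vector or tensor $M$, $|M|$ is the Euclidean norm of its entries. For random $M$ we put $\|M\|_q=(\mathbb E|M|^q)^{1/q}$, where $q\ge2$ is always a power of two. The pairing $\langle\cdot,\cdot\rangle$ of tensors is bilinear.

A *$b$-form* is a tensor with $b$ symmetric legs and possibly some further output legs. We write $M[z^r]$ for its contraction with $z$ on $r$ of the symmetric legs. The symbol $\lesssim$ hides constants that depend only on the orders of forms and on $q$, and never on a dimension. The imaginary unit is $\iota$.

Let $g$ be a standard complex Gaussian vector. An $r$-form satisfies $\|M[g^r]\|_2^2=r!\,|M|^2$, and forms of different orders are orthogonal. All moments of a Gaussian polynomial of fixed degree are equivalent, so $\|M[g^r]\|_q\lesssim|M|$.

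The cumulant tensors $\kappa_d$ of a random vector $u$ are additive over independent sums. They satisfy
$$\mathbb E\langle u,z\rangle^r=\sum_{\mathcal P}\ \prod_{S\in\mathcal P}\kappa_{|S|}[z^{|S|}], \tag{1}$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,r\}$.

### 2.2 Classical and quantum information

Logarithms are natural. Let $Y\in\{0,1\}$, and let $\chi$ be a Bernoulli$(p)$ variable independent of $(Y,U,V)$. Then
$$\big\|\mathbb E[Y|U,V]-\mathbb E[Y|V]\big\|_2^2\le\tfrac4p\,I(\chi Y;U\mid V). \tag{2}$$
Indeed, relative entropy dominates the squared Hellinger distance, so $D(\mathrm{Ber}(p\alpha)\,\|\,\mathrm{Ber}(p\alpha'))\ge p(\sqrt\alpha-\sqrt{\alpha'})^2\ge p(\alpha-\alpha')^2/4$.

Let $S(\rho)=-\mathrm{tr}\,\rho\log\rho$. Suppose $\rho$ has positive eigenvalues $\lambda_a$ on its support, and $X$ is traceless and Hermitian on that support. In an eigenbasis of $\rho$,
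$$-\frac{d^2}{d\tau^2}S(\rho+\tau X)\Big|_{\tau=0}=\sum_{a,b}|X_{ab}|^2\,\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}\ \ge\ \sum_{a,b}\frac{2|X_{ab}|^2}{\lambda_a+\lambda_b}. \tag{3}$$
The quotient is read as $1/\lambda_a$ when $\lambda_a=\lambda_b$.

The Fock space consists of the entire functions $\psi$ on $\mathbb C^k$ for which the squared norm $\mathbb E|\psi(g)|^2$ is finite. Multiplication by $z_l$ is adjoint to $\partial_l$. For $\eta>0$, the *coherent state* of $x\in\mathbb R^k$ is the unit vector
$$\psi_x(z)=\exp\big(\langle x,z\rangle/\sqrt\eta-|x|^2/2\eta\big).$$
It satisfies $\sqrt\eta\,\partial_l\psi_x=x_l\psi_x$. Reweighting the law of $g$ by $|\psi_x|^2$ gives the law of $g+x/\sqrt\eta$.

## 3 A model for recommendation systems

### 3.1 From predictions to recommendations

The system stores $\widehat T_{ij}=\chi_{ij}T_{ij}/p$, where the $\chi_{ij}$ are independent Bernoulli$(p)$ variables. The next lemma adapts Lemma 3.2 of [KP17] to unseen products.

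**Lemma 3.1.** *Let $p,\epsilon<1$, and suppose a predictor has error at most $\epsilon^2\|T\|^2$. If $\widehat T_{ij}=0$, offer $j$ to $i$ with probability $t^2$. Then an offer is made with probability at least $(1-p)(1-\epsilon)^2\|T\|^2$. Given an offer, the probability that $T_{ij}=0$ is at most $\frac1{1-p}\big(\frac\epsilon{1-\epsilon}\big)^2$.*

*Proof.* The prediction is independent of $\chi_{ij}$, so an offer has probability at least $(1-p)\mathbb Et^2$. By the triangle inequality, $\mathbb Et^2\ge(1-\epsilon)^2\|T\|^2$. A bad offer has probability $\mathbb E[t^2;\,T_{ij}=0]\le\epsilon^2\|T\|^2$. ∎

### 3.2 Labels and signatures

We regard $T=T_{ij}$ as a random variable, with $i$ and $j$ independent and uniform, so $\|\cdot\|$ is the $L^2$ norm. A *user label* $W$ is generated from $i$ and private randomness. A *product label* $W'$ is generated from $j$ in the same way. The probability space is thus the product of a user side and a product side.

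Let $P_W$ average the user side conditionally on $W$, and let $Q_{W'}$ average the product side conditionally on $W'$. These are commuting orthogonal projections.

The labels that an algorithm can use are *signatures*. Take a panel of independent uniform products $j_1,j_2,\dots$ and independent Bernoulli$(p)$ bits $\chi_1,\chi_2,\dots$, all on the user side. Put
$$\theta_b=(j_1,\chi_1T_{ij_1},\ \dots,\ j_b,\chi_bT_{ij_b}).$$
The product signature $\phi_a$ is defined likewise from a panel of $a$ users. Other labels are always generated with randomness independent of the panels and these bits.

**Lemma 3.2.** *For every user label $W$ and every $b$,*
$$\sum_{r=0}^{b-1}\|(P_{W,\theta_r}-P_{\theta_r})T\|^2\le\tfrac4p\,I(i;W).$$
*The same holds for product labels.*

*Proof.* By (2), the $r$-th term is at most $\frac4pI(\chi_{r+1}T_{ij_{r+1}};W\mid\theta_r,j_{r+1})$. These informations sum to $I(\theta_b;W)\le I(i;W)$. ∎

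## 4 Regular vectors

A nonconstant discrete random vector cannot satisfy a Poincaré inequality. We use the following substitute.

A finitely supported random vector $x\in\mathbb C^k$ is **$\eta$-regular** if every polynomial $F(z,w)$ on $\mathbb C^k\times\mathbb C^k$ satisfies
$$\mathrm{Var}\,F(x,x)\le\mathbb E|D_1|^2+\mathbb E|D_2|^2, \tag{4}$$
where $g$ is independent of $x$ and
$$D_1=F(x+\sqrt\eta g,x)-F(x,x),\qquad D_2=F(x,x+\sqrt\eta g)-F(x,x).$$

The right side of (4) equals $\sum_{r\ge1}\frac{\eta^r}{r!}\mathbb E\big(|\nabla_z^rF|^2+|\nabla^r_wF|^2\big)$, evaluated at $(x,x)$. This gives three properties.

- A concatenation of independent $\eta$-regular vectors is $\eta$-regular, by the Efron–Stein inequality.
- An affine image $Ax+c$ is $\eta\|A\|_{op}^2$-regular.
- The covariance of a real $\eta$-regular vector is at most $\eta I$, by taking $F$ linear in $z$.

### 4.1 Decomposition into regular vectors

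**Theorem 4.1.** *Let $U$ take finitely many values, let $x=x(U)\in\mathbb R^k$, and let $\eta>0$. There is a finitely valued $W$, jointly distributed with $U$, such that $x$ is $\eta$-regular given each value of $W$, and*
$$I(U;W)\le2+2\eta^{-1}\,\mathbb E|x|^2\log(k+1).$$

*Proof.* For a law $\mu$ of $U$, put $\rho_\mu=\mathbb E_\mu|\psi_x\rangle\langle\psi_x|$. Among all ways of writing the actual law as a mixture $\mu_0=\sum_w\pi_w\mu_w$, choose one maximizing
$$\sum_w\pi_w\big(H(\mu_w)-2S(\rho_{\mu_w})\big).$$
A finite maximizer exists by compactness and Carathéodory's theorem. Let $W$ be the index of the component.

*Information.* Comparison with the trivial mixture gives $I(U;W)\le2S(\rho_{\mu_0})$. The number operator $\mathcal N=\sum_lz_l\partial_l$ has mean $\mathbb E|x|^2/\eta$ in $\rho_{\mu_0}$, and $\mathrm{tr}\,e^{-\beta\mathcal N}=(1-e^{-\beta})^{-k}$. The Gibbs variational principle with $\beta=\log(k+1)$ gives
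$$S(\rho_{\mu_0})\le\beta\,\mathbb E|x|^2/\eta+k\log(1+1/k),$$
and the last term is at most $1$.

*Regularity.* Fix a component $\mu$. Since $x$ is real, both sides of (4) are additive over the real and imaginary parts of the coefficients of $F$. We may therefore assume that $F$ has real coefficients and that $f=F(x,x)$ has mean zero.

Splitting $\mu$ into $(1\pm\tau f)\mu$ cannot increase the objective. The second derivative of $H$ in this direction is $-\mathbb Ef^2$. With $X=\mathbb E f|\psi_x\rangle\langle\psi_x|$, inequality (3) therefore gives
$$\sum_{a,b}\frac{2|X_{ab}|^2}{\lambda_a+\lambda_b}\le\tfrac12\mathbb Ef^2 .$$

Let $O=F(\sqrt\eta z,\sqrt\eta\partial)$, with the derivatives acting first. Then $O\psi_x=F(\sqrt\eta z,x)\psi_x$. The reweighting property shows that $\langle\psi_x|O|\psi_x\rangle=f$ and $\|O\psi_x\|^2=f^2+\mathbb E_g|D_1|^2$. Taking the adjoint exchanges the two arguments of $F$, so $\|O^*\psi_x\|^2=f^2+\mathbb E_g|D_2|^2$. Summing over the eigenbasis of the support of $\rho_\mu$,
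$$\sum_{a,b}\frac{\lambda_a+\lambda_b}2|O_{ab}|^2\le\mathbb Ef^2+\tfrac12\mathbb E(|D_1|^2+|D_2|^2).$$
Since $\mathrm{tr}(XO)=\mathbb Ef^2$, Cauchy–Schwarz bounds $(\mathbb Ef^2)^2$ by the product of the right sides of the last two displays. Rearranging gives (4). ∎

### 4.2 Moment bounds

The two arguments of $F$ allow one factor of $x$ to be left unperturbed. For this reason the next bound ends with $M[x]$ rather than with $|M|$.

**Lemma 4.2.** *Let $x$ be $\eta$-regular and let $M$ be a $b$-form with $b\ge2$. Then*
$$\|M[x^b]-\mathbb EM[x^b]\|_q\lesssim\sum_{r=2}^{b-1}\eta^{(b-r)/2}\,|\mathbb EM[x^r]|+\eta^{(b-1)/2}\|M[x]\|_q. \tag{5}$$
*If $x$ and a matrix $A$ are real, then*
$$\|Ax\|_q\lesssim\|Ax\|_2+\sqrt\eta\,\|A\|_{op}. \tag{6}$$

*Proof.* Suppose first that $M$ has no output legs. Take $F(z,w)=M[z^{b-1},w]-\mathbb EM[x^b]$ and $f=F(x,x)$. Expanding in $g$ gives
$$D:=\|D_1\|_q+\|D_2\|_q\lesssim\sum_{r=1}^{b-1}\eta^{(b-r)/2}\|M[x^r]\|_q .$$
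By (4), $\|f\|_2\le D$. For $2s\le q$, apply (4) to $F^s$ and use Hölder's inequality:
$$\|f\|_{2s}^{2s}\le\|f\|_s^{2s}+s^2D^2(\|f\|_{2s}+D)^{2s-2}.$$
Thus $\|f\|_{2s}\lesssim\|f\|_s+D$. Iterating over $s=2,4,\dots$ yields
$$\|M[x^b]-\mathbb EM[x^b]\|_q\lesssim\sum_{r=1}^{b-1}\eta^{(b-r)/2}\|M[x^r]\|_q .$$
For a form with output legs, contract them with an independent real Gaussian tensor and take the $L^q$ norm over that tensor. Equivalence of Gaussian moments gives the same inequality. Induction on $b$ now proves (5).

Applying (5) to $M=A^tA$ gives $\|Ax\|_{2q}^2-\|Ax\|_2^2\lesssim\sqrt\eta\,\|A\|_{op}\|Ax\|_{2q}$, which implies (6). ∎

### 4.3 Inner products of regular vectors

Let $u,v\in\mathbb R^k$ be independent, centered and $\eta$-regular, with $\eta\le1$. Denote their covariances by $\Sigma,\Sigma'$ and their cumulants by $\kappa_d,\kappa'_d$. Put $\sigma^2=\mathbb E\langle u,v\rangle^2=\mathrm{tr}\,\Sigma\Sigma'$.

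We use Good's representation of cumulants [G75]. For $d\ge2$, take independent copies $u^{(l)}$ of $u$ and set
$$\xi=d^{-1/d}\sum_{l=1}^de^{2\pi\iota l/d}\,u^{(l)}.$$
Additivity of cumulants and (1) give $\mathbb E\xi^{\otimes r}=0$ for $0<r<d$, and $\mathbb E\xi^{\otimes d}=\kappa_d$. The vector $\xi$ is $d\eta$-regular. By (5) and the triangle inequality, every $b$-form with $1\le b<d$ satisfies
$$\|M[\xi^b]\|_q\lesssim\eta^{(b-1)/2}\|M[u]\|_q,\qquad\text{and so}\qquad\|M[\xi^b]\|_2\lesssim\eta^{b/2}|M|. \tag{7}$$
For real $w$ we have $\langle\kappa_d[w],M\rangle=\mathbb E\langle\xi,w\rangle M[\xi^{d-1}]$. Hence
$$|\kappa_d[w]|\lesssim\eta^{(d-1)/2}|\Sigma^{1/2}w|. \tag{8}$$
The same statements hold for $v$.

Given $v$, the cumulants of $\langle u,v\rangle$ are the numbers $\kappa_d[v^d]$. We first show that they concentrate.

**Lemma 4.3.** *For $d\ge2$, we have $\ \|\kappa_d[v^d]-\langle\kappa_d,\kappa_d'\rangle\|_2\lesssim\eta(1+\sigma)^d$.*

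*Proof.* For $2\le b<d$, apply (7), then (8) for $v$, then (6):
$$\|\kappa_b'[\xi^b]\|_q\lesssim\eta^{b-1}\|\Sigma'^{1/2}u\|_q\lesssim\eta(1+\sigma).$$
Expand $R_r=\mathbb E_v\langle\xi,v\rangle^r$ by (1). Singleton blocks vanish because $v$ is centered. Hölder's inequality therefore gives
$$\|R_r\|_2\lesssim\eta(1+\sigma)^d\quad(2\le r<d),\qquad\|R_d-\kappa_d'[\xi^d]\|_2\lesssim\eta(1+\sigma)^d.$$
We have $\mathbb E\kappa_d[v^r]=\mathbb E[R_r\,\xi^{\otimes(d-r)}]$. For $r=d$, this shows that the mean of $\kappa_d[v^d]$ is within the claimed distance of $\langle\kappa_d,\kappa_d'\rangle$. For $2\le r<d$, pairing with a unit form and using (7) gives $|\mathbb E\kappa_d[v^r]|\lesssim\eta(1+\sigma)^d$. Finally, $\|\kappa_d[v]\|_2\lesssim\eta^{(d-1)/2}\sigma$ by (8). Substitute these bounds into (5), applied to $v$ and $M=\kappa_d$. ∎

Call a random variable *split* over $(W,W')$ if, for each value of $(W,W')$, it is a function of the user side times a function of the product side, each of modulus at most one.

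**Theorem 4.4.** *Let $(u,W)$ belong to the user side and $(v,W')$ to the product side. Suppose that $u$ given $W$, and $v$ given $W'$, are real, centered and $\eta$-regular. Suppose also that $\mathbb Euu^t\preceq\alpha I$ and $\mathbb E|v|^2\le1/\alpha$ for some $\alpha>0$. Put $Z=\langle u,v\rangle$ and $\sigma^2=\mathbb E[Z^2|W,W']$. Then for every real $\tau$ and every split $\Phi$,*
$$\big|\mathbb E\big[(e^{\iota\tau Z}-e^{-\tau^2\sigma^2/2})\,\Phi\big]\big|\le\omega_\tau(\eta),$$
*where $\omega_\tau$ depends only on $\tau$ and $\omega_\tau(\eta)\to0$ as $\eta\to0$.*

*Proof.* Covariances and cumulants are taken conditionally on the labels. The hypotheses give $\mathbb E\sigma^2\le1$. We first show that
$$\mathbb E|\langle\kappa_d,\kappa'_d\rangle|\lesssim\eta^{d-2}\qquad(d\ge3). \tag{9}$$

Fix the labels, and let $\zeta$ be Good's vector for $v$. For a real symmetric tensor $M$ of order $d$, (7) gives
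$$|\langle\kappa'_d,M\rangle|=|\mathbb E\langle\zeta,M[\zeta^{d-1}]\rangle|\lesssim\eta^{d/2-1}\sqrt{\mathrm{tr}\,\Sigma'}\ |(\Sigma'^{1/2}\otimes I)M|,$$
where $\Sigma'^{1/2}$ acts on the first leg. By duality there is a tensor $B$, symmetric in its last $d-1$ legs and depending only on $W'$, such that
$$|B|^2\lesssim\eta^{d-2}\,\mathrm{tr}\,\Sigma',\qquad\langle\kappa'_d,M\rangle=\langle B,(\Sigma'^{1/2}\otimes I)M\rangle\quad\text{for all such }M.$$
Take $M=\kappa_d$ and use (7) again:
$$|\langle\kappa_d,\kappa'_d\rangle|=|\mathbb E\langle\Sigma'^{1/2}\xi,B[\xi^{d-1}]\rangle|\lesssim\sigma\,\eta^{d/2-1}\|B[u]\|_2 .$$
Now average over the labels. Since $B$ is independent of $u$, we have $\mathbb E|B[u]|^2\le\alpha\,\mathbb E|B|^2\lesssim\eta^{d-2}$. Cauchy–Schwarz proves (9).

Consider any sequence of instances with $\eta\to0$. The variables $\sigma$ are tight. By Lemma 4.3 and (9), $\kappa_2[v^2]-\sigma^2\to0$ in probability, and $\kappa_d[v^d]\to0$ in probability for each $d\ge3$. Write $\mathbb E_u$ for the average over $u$ given $W$. Each moment $\mathbb E_uZ^r$ then differs from the $r$-th moment of $N(0,\sigma^2)$ by a quantity tending to zero in probability. Taylor's formula, with remainder at most $\tau^{2r}\mathbb E_uZ^{2r}/(2r)!$, gives
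$$\mathbb E_ue^{\iota\tau Z}-e^{-\tau^2\sigma^2/2}\to0 \tag{10}$$
in probability, and hence in $L^1$.

Let $v'$ be an independent copy of $v$ given $W'$. The vector $(v-v')/\sqrt2$ satisfies the same hypotheses with the same $\sigma$. So (10) also gives $\mathbb E_ue^{\iota\tau\langle u,v-v'\rangle}-e^{-\tau^2\sigma^2}\to0$. For $K(u,v)=e^{\iota\tau\langle u,v\rangle}-e^{-\tau^2\sigma^2/2}$, expanding the product shows that $\mathbb E_uK(u,v)\overline{K(u,v')}\to0$ in $L^1$. For split $\Phi$, Cauchy–Schwarz gives
$$|\mathbb E[K\Phi]|^2\le\mathbb E\big|\mathbb E_uK(u,v)\overline{K(u,v')}\big|\to0 .$$
The sequence was arbitrary, so the convergence is uniform. ∎

## 5 The structure of binary low-rank matrices

A *chain* consists of user labels $W_1,\dots,W_\ell$, each determining the earlier ones, and product labels $W'_1,\dots,W'_\ell$, each determining the later ones. Write $P_l=P_{W_l}$, $Q_l=Q_{W'_l}$ and $Q_0=I$. Define
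$$\Pi=\sum_{l=1}^\ell(I-P_l)(Q_{l-1}-Q_l),\qquad\Pi^+=\Pi+P_1(I-Q_1)+(I-P_\ell)Q_\ell .$$
The summands are mutually orthogonal projections. The range of $\Pi$ is the sum of the ranges of the operators $(I-P_l)(I-Q_l)$. For $\Pi^+$ one adds the ranges of $I-Q_1$ and $I-P_\ell$. In particular, refining the labels decreases both projections. For $\ell\ge2$,
$$I-\Pi^+=\sum_{l=2}^\ell P_lQ_{l-1}-\sum_{l=2}^{\ell-1}P_lQ_l. \tag{11}$$

**Theorem 5.1.** *For every $\ell$ and $\delta>0$ there is a constant $C$ with the following property. For every binary $T$ and all $1\le s_1\le\dots\le s_\ell\le k$, there is a chain with*
$$I(i;W_l)\le Cs_l\log2k,\qquad I(j;W'_l)\le C(k/s_l)\log2k,$$
*such that $\|\Pi T\|^2\le c_*\Delta_k+\delta$. If $s_1=1$ and $s_\ell=k$, the same bound holds for $\|\Pi^+T\|^2$.*

Note that the factor $c_*$ does not grow with the number of scales.

*Proof.* We will choose $\eta$ small in terms of $\ell$ and $\delta$. Below, $o(1)$ tends to zero with $\eta$ for fixed $\ell$, uniformly in everything else. The singular value decomposition gives $L:=T_k=\langle x,y\rangle$, where $x=x(i)$ and $y=y(j)$ lie in $\mathbb R^k$, $\mathbb Exx^t\preceq I$ and $\mathbb E|y|^2\le1$.

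*Step 1: the chain.* We build the user labels by successive refinement. Given $W_{l-1}$, with $W_0$ constant, apply Theorem 4.1 to $\sqrt{s_l/k}\,x$. Append the resulting label to $W_{l-1}$ to obtain $W_l$. This vector has second moment at most $s_l$, so the chain rule gives the bound on $I(i;W_l)$.

We build the product labels by successive coarsening. Put $U_0=j$ and $y_l=\mathbb E[y|U_l]$. Generate $U_l$ from $U_{l-1}$ by applying Theorem 4.1 to $\sqrt{k/s_l}\,y_{l-1}$, whose second moment is at most $k/s_l$. Set $W'_l=(U_l,\dots,U_\ell)$. By the Markov property, $I(j;W'_l)\le I(U_{l-1};U_l)$, which gives the second information bound.

Now $\Pi L=\sum_lZ_l$, where
$$Z_l=\langle u_l,v_l\rangle,\qquad u_l=\sqrt{s_l/k}\,\big(x-\mathbb E[x|W_l]\big),\qquad v_l=\sqrt{k/s_l}\,(y_{l-1}-y_l).$$
The pairs $(u_l,W_l)$ and $(v_l,W'_l)$ satisfy the hypotheses of Theorem 4.4 with $\alpha=s_l/k$. Let $\sigma_l^2=\mathbb E[Z_l^2|W_l,W'_l]$.

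*Step 2: Gaussian replacement.* Let $G_1,\dots,G_\ell$ be fresh independent standard normal variables. Put
$$J=(I-\Pi)T-\tfrac12,\qquad X=J+\tfrac\pi2\sum_lZ_l,\qquad X'=J+\tfrac\pi2\sum_l\sigma_lG_l .$$
By orthogonality, $\mathbb EX^2=\mathbb EX'^2$, and this quantity is bounded by an absolute constant.

In $\mathbb Ee^{\iota\tau X}$, replace $Z_l$ by $\sigma_lG_l$ in the order $l=1,\dots,\ell$. At step $l$, the factor accompanying $e^{\iota\tau\pi Z_l/2}$ is
$$\Phi_l=\exp\Big(\iota\tau J+\tfrac{\iota\tau\pi}2\sum_{r>l}Z_r-\tfrac{\tau^2\pi^2}8\sum_{r<l}\sigma_r^2\Big).$$
We claim that $\Phi_l$ is split over $(W_l,W'_l)$. Recall that $I-\Pi=Q_\ell+\sum_rP_r(Q_{r-1}-Q_r)$, and fix $(W_l,W'_l)$.

- The terms $Q_\ell T$, and $P_r(Q_{r-1}-Q_r)T$ and $Z_r$ for $r>l$, depend on the product side only through $W'_l$. They are therefore functions of the user side.
- The terms $P_r(Q_{r-1}-Q_r)T$ for $r\le l$, and $\sigma_r$ for $r<l$, depend on the user side only through $W_l$. They are therefore functions of the product side.

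This proves the claim. Theorem 4.4 now gives $|\mathbb Ee^{\iota\tau X}-\mathbb Ee^{\iota\tau X'}|\le\ell\,\omega_{\pi\tau/2}(\eta)$.

Next use $|w|=\frac1\pi\int_{\mathbb R}\tau^{-2}(1-\cos\tau w)\,d\tau$. For $w=X$ and $w=X'$, the expected integrand is at most $\min(\mathbb EX^2/2,\,2/\tau^2)$. Dominated convergence gives
$$\mathbb E|X|=\mathbb E|X'|+o(1). \tag{12}$$

*Step 3: two values.* A normal variable $Y$ with any mean satisfies
$$\mathrm{Var}|Y|\ge(1-2/\pi)\,\mathrm{Var}\,Y. \tag{13}$$
To see this, take $Y\sim N(\mu,1)$ with $\mu\ge0$. Equality holds at $\mu=0$. The derivative of $\mathrm{Var}|Y|$ in $\mu$ is $2\,\mathrm{Cov}(|Y|,\mathrm{sgn}\,Y)=2\,\mathrm{Cov}(|Y|,\tanh(\mu|Y|))$, which is nonnegative.

Since $T-\frac12=\pm\frac12$,
$$\|\Pi T-\tfrac\pi2\Pi L\|^2=\mathbb E(T-\tfrac12-X)^2\ge\mathbb E(|X|-\tfrac12)^2=\mathbb E(|X'|-\tfrac12)^2+o(1).$$
The last step uses (12) and the equality of second moments. Given everything except the $G_l$, the variable $X'$ is normal. So (13) yields
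$$\|\Pi T-\tfrac\pi2\Pi L\|^2\ge\big(1-\tfrac2\pi\big)\tfrac{\pi^2}4\|\Pi L\|^2-o(1).$$
Expanding and multiplying by $2/\pi$ gives $2\,\mathbb E[\Pi T\cdot\Pi L]-\|\Pi L\|^2\le\frac2\pi\|\Pi T\|^2+o(1)$. Equivalently,
$$\|\Pi T\|^2\le c_*\|\Pi(T-L)\|^2+o(1). \tag{14}$$
This proves the first bound.

*Step 4: the boundary.* Suppose $s_1=1$ and $s_\ell=k$. Regular vectors have covariance at most $\eta I$, so $\|(I-Q_1)L\|^2\le\eta$ and $\|(I-P_\ell)L\|^2\le\eta$. Hence
$$\|(\Pi^+-\Pi)T\|^2\le\|(\Pi^+-\Pi)(T-L)\|^2+o(1).$$
Adding this to (14) and using orthogonality proves the second bound. ∎

The labels in Theorem 5.1 are auxiliary. Signatures on random panels do just as well.

**Corollary 5.2.** *For all $\ell,\delta,p$ there is $\lambda_0$ such that, for every integer $\lambda\ge\lambda_0$, both error bounds of Theorem 5.1 hold for the chain $(\theta_{b_l}),(\phi_{a_l})$, where*
$$b_l=\lambda\lceil s_l\log2k\rceil,\qquad a_l=\lambda\lceil(k/s_l)\log2k\rceil .$$

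*Proof.* Take the chain of Theorem 5.1 for $\delta/2$. For $\nu$ uniform in $[0,1)$, put $b'_l=\lfloor\nu b_l\rfloor$ and $a'_l=\lfloor\nu a_l\rfloor$. By Lemma 3.2, some $\nu$ satisfies
$$\sum_l\|(P_{W_l,\theta_{b'_l}}-P_{\theta_{b'_l}})T\|^2+\sum_l\|(Q_{W'_l,\phi_{a'_l}}-Q_{\phi_{a'_l}})T\|^2\le\frac{8\ell C}{p\lambda}.$$
Refine the chain by these shorter signatures, which does not increase the errors. Then delete the original labels. Both projections are signed sums of $O(\ell)$ terms of the form $I$, $P$, $Q$ or $PQ$, and
$$PQ-P'Q'=Q(P-P')+P'(Q-Q').$$
So the deletion changes $\Pi T$ and $\Pi^+T$ by $O(\ell\sqrt{\ell C/p\lambda})$ in norm. Finally, refine the signatures to their full lengths. ∎

**Proof of Theorem 1.1.** Apply Corollary 5.2 with $\ell=1$, $s_1=\sqrt k$ and $p=1$, so that $a_1=b_1=b=O(\sqrt k\log2k)$. Fix panels for which the error is at most its average. The signatures then partition the rows and the columns into at most $2^b$ classes each. Take $A=P_1T$ and $B=Q_1(I-P_1)T$. Then $T-A-B=\Pi T$. ∎

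## 6 Classical recommendation systems

### 6.1 Prediction after preprocessing

Let $b=O(\sqrt k\log2k)$ be given by Corollary 5.2 for $\ell=1$, $s_1=\sqrt k$ and accuracy $\delta/4$. Put $r=\lceil36/p\delta\rceil$ and $N=\lceil8r2^b/\delta\rceil$.

> **Algorithm 6.1: Prediction from signatures.**
>
> **Require:** entry access to $\widehat T$; a pair $(i,j)$.
>
> 1. *(Preprocessing.)* Draw panels of $b$ users and $b$ products, and pools of $N$ users and $N$ products, independently and uniformly. Read the signatures of the pool members. For each signature, store its first $r$ members in a binary trie.
> 2. If $i$ or $j$ was drawn in step 1, output $0$. Otherwise read their signatures.
> 3. Retrieve users $i_1,\dots,i_r$ and products $j_1,\dots,j_r$ with these signatures. If there are too few, output $0$.
> 4. Output $\frac1r\sum_l\big(\widehat T_{i_lj}+\widehat T_{ij_l}-\widehat T_{i_lj_l}\big)$, clipped to $[0,1]$.

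**Proof of Theorem 1.2.** The running times are immediate. For the error, first consider an ideal process with infinite pools, in which every pair consisting of a drawn user and a drawn product has its own subsampling bit. Here $i$ and $j$ count as drawn.

Given $i$, $j$ and their signatures, the summands in step 4 are independent with mean $(P_1+Q_1-P_1Q_1)T=T-\Pi T$. Each of the three entries in a summand lies at a marginally uniform position, so it has second moment at most $1/p$. The ideal error is therefore at most
$$\|\Pi T\|^2+9/pr\le c_*\Delta_k+\delta/2 .$$

The actual process can be coupled to agree with the ideal one unless two drawn indices coincide or a pool has too few matches. Among $N+1$ exchangeable signatures, at most $r2^b$ lie in classes of size at most $r$. So the second event has probability at most $2r2^b/N\le\delta/4$. The first has probability at most $2(N+b+1)^2/\min(m,n)\le\delta/4$. ∎

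### 6.2 Prediction in a latent variable model

Number the input users and products from $0$, with the target at position $(0,0)$. Entry $(x,y)$ of the input is a subsampled copy of $T_{i_xj_y}$, where the hidden indices are independent and uniform. We identify $(i_0,j_0)$ with $(i,j)$, and use the other hidden indices as the panels.

Put $F_{b,a}=P_{\theta_b}Q_{\phi_a}T$ and $e(b,a)=\|F_{b,a}\|^2$. The algorithm cannot compute $F_{b,a}$, because it does not know the panels. It can compute $G_{b,a}$, the conditional mean of $T_{i_0j_0}$ given the subsampled block $\{0,\dots,a\}\times\{0,\dots,b\}$ with the corner $(0,0)$ removed.

**Lemma 6.2.** *If $R$ divides $a$ and $b$, then*
$$\|F_{b,a}-G_{b,a}\|^2\le e(b,a)-e(b/R,a/R)+8/pR .$$

*Proof.* The block without its corner is determined by $\theta_b$, $\phi_a$ and independent subsampling bits. So $G_{b,a}$ is a conditional expectation of $F_{b,a}$, and the left side equals $e(b,a)-\|G_{b,a}\|^2$.

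For the analysis, draw two fresh panels. Give each row of the block a signature of length $b/R$ and each column a signature of length $a/R$. Let $U$ be the collection of these signatures. The fresh panels are independent of the block, so the information between $U$ and the full subsampled block is at most
$$(a+1)b/R+(b+1)a/R\le2(a+1)(b+1)/R .$$
Order the entries of the block. By the chain rule, some entry has information at most $2/R$ with $U$, given the list $V$ of earlier entries. If $Y$ is its value before subsampling, (2) gives
$$\|\mathbb E[Y|V]\|^2\ge\|\mathbb E[Y|U,V]\|^2-8/pR\ge e(b/R,a/R)-8/pR .$$
Conditioning on all the other entries can only increase the left side. Rows and columns are exchangeable, so the left side then becomes $\|G_{b,a}\|^2$. ∎

> **Algorithm 6.3: Prediction from a staircase of blocks.**
>
> **Require:** the population $T$; entry access to the input; sizes $a_l,b_l$ for $1\le l\le\ell$.
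>
> 1. For $l=2,\dots,\ell$, read the block $\{0,\dots,a_{l-1}\}\times\{0,\dots,b_l\}$, except for $(0,0)$.
> 2. Output $\sum_{l=2}^\ell G_{b_l,a_{l-1}}-\sum_{l=2}^{\ell-1}G_{b_l,a_l}$, clipped to $[0,1]$.

**Proof of Theorem 1.3.** Choose $\ell\ge2$ with $1/(\ell-1)<\gamma$, and put $s_l=k^{(l-1)/(\ell-1)}$. Use the sizes of Corollary 5.2 for accuracy $\delta/2$, and let $R\ge\lambda_0$ be a large integer.

*Correctness.* Let $E(\lambda)\in[0,2\ell]$ be the sum of $e(b,a)$ over the pairs that appear in step 2. Each term is nondecreasing along $\lambda=1,R,\dots,R^R$. Hence some $\lambda\in\{R,R^2,\dots,R^R\}$ has $E(\lambda)-E(\lambda/R)\le2\ell/R$. We use this $\lambda$, which depends only on the population and the parameters.

By Lemma 6.2, each $G$ in step 2 is within $\sqrt{(2\ell+8/p)/R}$ of the corresponding $F$. By (11), the same signed sum of the $F$'s equals $T-\Pi^+T$. The root mean squared error is thus at most
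$$\sqrt{c_*\Delta_k+\delta/2}+2\ell\sqrt{(2\ell+8/p)/R}.$$
For $R$ large in terms of $\ell,p,\delta$, its square is at most $c_*\Delta_k+\delta$.

*Number of queries.* The algorithm reads at most
$$\sum_{l=2}^\ell(a_{l-1}+1)(b_l+1)=O\big(\ell\lambda^2k^{1+1/(\ell-1)}\log^22k\big)$$
entries. Since $\lambda\le R^R$, this is $O(k^{1+\gamma})$. ∎

## Appendix A: Lower bounds

Suppose $A$ has at most $N$ distinct rows and $B$ has at most $N$ distinct columns. Let $W,W'$ be the corresponding classes and $P,Q$ their projections. Since $(I-P)(I-Q)$ annihilates $A+B$,
$$\|T-A-B\|\ge\|(I-P)(I-Q)T\|. \tag{15}$$

Our first example is the set intersection matrix of [BFS86]. Put $\beta=1/\lceil10\sqrt k\rceil$ and $\mu=k\beta^2\in[\frac1{121},\frac1{100}]$. Users $x$ and products $y$ are vectors of $k$ independent Bernoulli$(\beta)$ bits. Repeating rows and columns makes these laws uniform. Let $L=\langle x,y\rangle$ and $T=\min(L,1)$. Then
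$$\Delta_k\le\|T-L\|^2\le\mathbb EL(L-1)\le\mu^2\le10^{-4},\qquad\|T\|^2\ge\mu-\mu^2/2 .$$
The logarithm in the next bound is the one familiar from one-way sparse disjointness [DKS12].

**Proposition A.1.** *For this matrix, $N\le k^{\sqrt k/100}$ implies $\|T-A-B\|^2\ge1/500$.*

*Proof.* Put $v=\beta(1-\beta)$, $C=\mathrm{Cov}(\mathbb E[x|W])$ and $C'=\mathrm{Cov}(\mathbb E[y|W'])$. Then
$$\|(I-P)(I-Q)L\|^2=\mathrm{tr}\,(vI-C)(vI-C')\ge kv^2-v\,\mathrm{tr}\,C-v\,\mathrm{tr}\,C'.$$
For $\beta<1/2$, the refined Pinsker inequality [OW05] gives $D(\mathrm{Ber}(\alpha)\,\|\,\mathrm{Ber}(\beta))\ge(\alpha-\beta)^2\log\frac{1-\beta}\beta$. The coordinates of $x$ are independent, so
$$\mathrm{tr}\,C\cdot\log\tfrac{1-\beta}\beta\le\sum_lI(x_l;W)\le\log N .$$
Since $\log\frac{1-\beta}\beta\ge\frac12\log k$, we get $\mathrm{tr}\,C\le\sqrt k/50\le kv/4$. The same holds for $C'$. By (15),
$$\|T-A-B\|\ge\sqrt{kv^2/2}-\mu\ge\sqrt\mu/2 .\qquad∎$$

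**Proposition A.2.** *With $c_*$ replaced by a smaller constant and $\delta$ sufficiently small, Theorem 1.1 requires $2^{\Omega(k)}$ types. The same number is required for some real matrices of rank $k$ and norm one.*

*Proof.* Let $k$ be odd, let $x,y\in\{\pm1\}^k$, and write
$$M=\mathrm{sgn}\langle x,y\rangle=\sum_Sc_S\,x^Sy^S,\qquad x^S=\prod_{l\in S}x_l .$$
The majority function has Fourier weight at least $2/\pi$ at level one and $O(d^{-1/2})$ above level $d$ [O14, Chapter 5]. Thus $T=(1+M)/2$ has $\Delta_{k+1}\le1/(4c_*)$.

By Pinsker's and Shearer's inequalities, the average of $\|\mathbb E[x^S|W]\|^2$ over the sets of size $r\ge1$ is at most $2r\log N/k$. The coefficient $c_S$ depends only on $|S|$, and $c_\emptyset=0$. So for every $d$,
$$\|PM\|^2=\sum_Sc_S^2\,\|\mathbb E[x^S|W]\|^2\le2d\log N/k+O(d^{-1/2}).$$
The same holds for $Q$. By (15), $\|T-A-B\|^2\ge\frac14(1-\|PM\|^2-\|QM\|^2)$. This is arbitrarily close to $1/4\ge c_*\Delta_{k+1}$ when $\log N/k$ is a small enough constant.

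For the real matrix $\langle x,y\rangle/\sqrt k$, the same calculation gives squared error at least $1-4\log N/k$. ∎

**Proposition A.3.** *Draw users and products independently from the set intersection population. A predictor that reads at most $r\le\sqrt k/1000$ entries of row $i$ and column $j$, and any number of other entries, has error at least $1/250$.*

*Proof.* We use the cut-and-paste method of [BJKS04]. Fix all other users and products, the subsampling bits and the predictor's coins. The predictor becomes an $r$-bit protocol between the holders of the target vectors $x$ and $y$.

Let $\Lambda$ be the law of the transcript. Let $\Lambda^l_{1*}$, $\Lambda^l_{*1}$ and $\Lambda^l_{11}$ be its laws given $x_l=1$, given $y_l=1$, and given both. Transcripts correspond to rectangles, so $\Lambda\,\Lambda^l_{11}=\Lambda^l_{1*}\Lambda^l_{*1}$ pointwise. For $h(\Lambda,\Lambda')=|\sqrt\Lambda-\sqrt{\Lambda'}|$, this gives
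$$h(\Lambda^l_{11},\Lambda)=h(\Lambda^l_{1*},\Lambda^l_{*1})\le h(\Lambda^l_{1*},\Lambda)+h(\Lambda^l_{*1},\Lambda).$$
Also $\beta\sum_lh(\Lambda^l_{1*},\Lambda)^2\le\sum_lI(x_l;\text{transcript})\le r$, and likewise for $y$. Since $h$ dominates total variation distance,
$$\mathbb E[tT]\le\mathbb E[tL]=\beta^2\sum_l\mathbb E[t\mid x_l=y_l=1]\le\mu\big(\mathbb Et+2\sqrt{r/\beta k}\big).$$
Using $\mathbb Et^2-2\mu\,\mathbb Et\ge-\mu^2$, we conclude that
$$\mathbb E(t-T)^2\ge\mu-\tfrac32\mu^2-4\mu\sqrt{r/\beta k}\ge\mu/2 .\qquad∎$$

For comparison, consider real ratings $\langle x,y\rangle/\sqrt k$ with standard Gaussian $x$ and $y$. Given all other users and products, $r$ reads are $r$ linear measurements of $x$ or $y$. The conditional covariances are then projections of total codimension at most $r$. The conditional variance of the target is therefore at least $1-r/k$.

**Proposition A.4.** *There is a binary population of rank $k$ for which every predictor that makes $r$ queries has error at least $(1-r/k)/4$.*

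*Proof.* Take the $k\times2^k$ matrix whose columns are all the binary strings. The predictor touches at most $r$ users other than the target. Each has the target's hidden row index with probability $1/k$. If none does, the target entry is an unbiased bit independent of everything that was read. ∎
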